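# Optimal Unbiased Angle Estimation from Super-Bit Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Super-Bit locality-sensitive hashing (SBLSH) estimates the angle $\theta$ between two vectors in $\mathbb R^d$ by a scaled Hamming distance between their $K$-bit codes. The estimate is unbiased and improves on independent sign random projections, but its variance still decays only as $1/K$. We keep the hash functions and change the estimator. For every $d\ge3$ and every Super-Bit depth, the new estimate is exactly unbiased and has variance $O(d/K^2)$. Its variance never exceeds that of the Hamming estimate, and is strictly smaller at every angle in $(0,\pi)$ once $K\ge6d$. The resulting bound, of order $\min\{\theta/K,(\pi-\theta)/K,d/K^2\}$, is optimal near every angle among all hyperplane codes and all unbiased estimators. No choice of projection vectors gives the Hamming distance a $K^{-2}$ rate.

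## 1 Introduction

Binary hashing replaces each data vector by a bit string from which similarities can later be estimated. At a given code length, the accuracy depends on two choices: how the bits are generated, and how two codes are turned into an estimate. For angular similarity, most work on variance reduction concerns the first choice. We show that for long codes the second gives a much larger gain, and that this gain requires no bias.

### 1.1 Super-Bit Hashing for Angular Similarity

Throughout, $d\ge3$ and the data lie on the unit sphere $\mathcal S^{d-1}$. The angle between $x$ and $y$ is $\theta_{x,y}$. For the pair $a,b$ being compared, write
$$\theta=\theta_{a,b},\qquad \bar\theta=\min\{\theta,\pi-\theta\}.$$
The letters $c,C$ denote positive absolute constants, which may change from line to line.

A unit vector $w$ defines the bit $h_w(x)=\mathbf 1\{w\cdot x\ge0\}$. Let $X_w(x,y)=\mathbf 1\{h_w(x)\ne h_w(y)\}$. For uniform $w$ we have $\mathbb E X_w(x,y)=\theta_{x,y}/\pi$ [7]. Sign-random-projection LSH (SRP-LSH) [5] uses $K$ independent uniform vectors.

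The SBLSH of Ji, Li, Yan, Zhang and Tian [10] uses $K=NL$ vectors in $L$ independent batches. Each batch is a uniformly random orthonormal family of $N$ vectors, where $1\le N\le d$ is the **Super-Bit depth**. Its estimate is
$$H=\frac1L\sum_{t=1}^LH_t(a,b),\qquad H_t(x,y)=\frac\pi N\sum_{w\in\text{batch }t}X_w(x,y).$$
The main result of [10] is that $H$ is unbiased and, for $N>1$ and $\theta\in(0,\pi/2]$, has smaller variance than SRP-LSH. Choromanski, Rowland and Weller [6] proved the comparison without the restriction to acute angles. The gain is at most a constant factor: Lemma 3 below shows that $\operatorname{Var}H$ has order $\bar\theta/K$ at every depth.

In Section 2 we construct an estimate $T$, computed from the same two codes and the projection vectors, such that for all $d,N,L,a,b$,
$$\mathbb ET=\theta,\qquad \operatorname{Var}T\le\min\Big\{\operatorname{Var}H,\ \frac{Cd}{K^2}\Big\}.$$
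A polynomial-time variant satisfies the same bounds with $(1+\varepsilon)\operatorname{Var}H$ and $Cd/(\varepsilon K^2)$. Section 3 proves matching lower bounds.

## 2 Sequential Decoding of Super-Bits

The first $t$ batches confine $a$ to the **cell**
$$\Gamma_t(a)=\{x\in\mathcal S^{d-1}:\ \epsilon_w\,w\cdot x\ge0\text{ for all }w\text{ in batches }1,\dots,t\},$$
where $\epsilon_w=2h_w(a)-1$. The cells contain $a$, shrink as $t$ grows, and are known to the decoder. Let $\hat a_t\in\Gamma_t(a)$ be chosen by a fixed measurable rule from the first $t$ batches and their bits. For example, solve the linear inequalities $\epsilon_w w\cdot x\ge1$, which are almost surely feasible, and normalize. Define $\hat b_t$ in the same way, and put $\hat\theta_t=\theta_{\hat a_t,\hat b_t}$.

The angle $\hat\theta_t$ is in general biased. However, the decoder can hash $\hat a_t$ and $\hat b_t$ with the later batches and compare the results with the stored bits. This gives an unbiased estimate of $\theta-\hat\theta_t$, whose variance is small when the cells are small. When the cells are large compared with $\bar\theta$, it can be worse than the Hamming estimate. We therefore start with the Hamming estimate and switch when one of the following tests, fixed in advance, is passed.

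* **Geometric test at time $t$:** $\min\{\hat\theta_t,\pi-\hat\theta_t\}\ge160D_t$, where $D_t$ is the sum of the angular diameters of $\Gamma_t(a)$ and $\Gamma_t(b)$.
* **Counting test at time $t$, with parameter $B\ge1$:** among their first $Nt$ bits, the two codes agree in at least $Bd$ places and differ in at least $Bd$ places.

---

**Algorithm 1** Estimating the Angle from Two Super-Bit Codes

**Input:** The $L$ batches of projection vectors, the codes of $a$ and $b$, and a test.

1. Let $\tau$ be the first $t\in\{1,\dots,L-1\}$ at which the test is passed. If there is none, set $\tau=L$ and return $T=H$.
2. Set $s=\lfloor(L+\tau)/2\rfloor$ and
$$U=\hat\theta_s+\frac1{L-s}\sum_{t=s+1}^L\big[H_t(a,b)-H_t(\hat a_s,\hat b_s)\big].$$

**Output:** $\displaystyle T=\frac1L\sum_{t=1}^{\tau}H_t(a,b)+\frac{L-\tau}{L}\,U$.

---

Whenever $\tau<L$, we have
$$\tau\le s<L,\qquad s\ge\lceil L/2\rceil,\qquad L-s\ge(L-\tau)/2.\tag{1}$$
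Terms with a factor $L-\tau$ are read as zero when $\tau=L$.

### 2.1 Unbiased Estimate

Here we show that switching at a data-dependent time introduces no bias. Let $\mathcal F_t$ be the $\sigma$-field generated by the first $t$ batches. For either test, $\tau$ is a stopping time.

**Lemma 1** ([10], Theorem 1). *For fixed unit vectors $x,y$, we have $\mathbb EH_t(x,y)=\theta_{x,y}$.*

Let $v=\operatorname{Var}H_1(a,b)$, so that $\operatorname{Var}H=v/L$. For $j<L$, let $\sigma_j^2$ be the conditional variance of $H_{j+1}(a,b)-H_{j+1}(\hat a_j,\hat b_j)$ given $\mathcal F_j$.

**Theorem 1.** *With either test, $\mathbb ET=\theta$ and*
$$\operatorname{Var}T\le\frac{v\,\mathbb E\tau}{L^2}+\frac{2\,\mathbb E[(L-\tau)\sigma_s^2]}{L^2}.\tag{2}$$

*Proof.* Write
$$L(T-\theta)=\sum_{t=1}^L\mathbf 1\{\tau\ge t\}\big(H_t(a,b)-\theta\big)+(L-\tau)(U-\theta).$$
Since $\{\tau\ge t\}\in\mathcal F_{t-1}$, the terms of the sum are martingale differences. The sum therefore has mean zero and second moment $v\,\mathbb E\tau$.

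Fix $j<L$ and let $s=\lfloor(L+j)/2\rfloor$. The event $\{\tau=j\}$, and the value of the sum on that event, are determined by $\mathcal F_s$. The batches after $s$ are independent of $\mathcal F_s$ and of each other. Hence, on this event, Lemma 1 gives
$$\mathbb E[U\mid\mathcal F_s]=\hat\theta_s+(\theta-\hat\theta_s)=\theta,\qquad \operatorname{Var}[U\mid\mathcal F_s]=\frac{\sigma_s^2}{L-s}.$$
Thus $(L-\tau)(U-\theta)$ has mean zero and is uncorrelated with the sum. By (1), its second moment is at most $2\mathbb E[(L-\tau)\sigma_s^2]$. $\square$

### 2.2 Variance

To apply (2), we need the variance of a sum over one batch and the size of a cell. Define the cell radius
$$R_t(a)=\max_{x\in\Gamma_t(a)}\theta_{a,x},$$
with $\Gamma_0(a)=\mathcal S^{d-1}$. Norms of functions refer to the uniform probability measure on the sphere.

**Lemma 2.** *Let $f\in L^2(\mathcal S^{d-1})$ be even, and let $f_k$ be its spherical harmonic component of degree $k$. For a batch $w_1,\dots,w_N$,*
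$$\tfrac38N\big(\operatorname{Var}f-\|f_2\|^2\big)\le\operatorname{Var}\sum_{i=1}^Nf(w_i)\le2N\operatorname{Var}f.$$

*Proof.* For $i\ne j$, given $w_i$, the vector $w_j$ is uniform on the unit sphere of $w_i^\perp$. Averaging over this subsphere multiplies a harmonic of degree $2k$ by
$$p_k=(-1)^k\prod_{l=1}^k\frac{2l-1}{d+2l-3};$$
these are the eigenvalues of the spherical Radon transform [9, §3.4]. The variance in question therefore equals
$$N\sum_{k\ge1}\big(1+(N-1)p_k\big)\|f_{2k}\|^2.$$
For $k=1$ the coefficient lies in $[0,1]$. The $p_k$ alternate in sign and decrease in absolute value. So for $k\ge2$ the coefficient lies between $1-\frac{15}{(d+1)(d+3)}\ge\frac38$ and $1+\frac3{d+1}\le2$. $\square$

**Lemma 3.** *We have*
$$\frac{\bar\theta}{6N}\le v\le\frac{2\pi\bar\theta}N,\qquad \sigma_j^2\le\frac{2\pi}N\big(R_j(a)+R_j(b)\big).$$

*Proof.* Take $f(w)=X_w(a,b)$. It is even almost everywhere and has variance $\theta(\pi-\theta)/\pi^2$, so Lemma 2 gives the upper bound on $v$.

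For the lower bound, use polar coordinates $(r,\varphi)$ for the projection of $w$ onto a plane containing $a$ and $b$. Choose them so that $f$ is the indicator of $|\varphi|<\theta/2$ modulo $\pi$. The angle $\varphi$ is uniform and independent of $r$ and the remaining coordinates. By the symmetries $\varphi\mapsto-\varphi$ and $\varphi\mapsto\varphi+\pi$, the component $f_2$ is then a multiple of $Y=r^2\cos2\varphi$. Since
$$\mathbb E[fY]=\frac{2\sin\theta}{\pi d},\qquad \mathbb EY^2=\frac4{d(d+2)},$$
we get $\|f_2\|^2=(1+2/d)\sin^2\theta/\pi^2$. Using $\sin^2\theta\le\sin\theta\le4\theta(\pi-\theta)/\pi^2$ in Lemma 2,
$$v\ge\frac3{8N}\Big(1-\frac{20}{3\pi^2}\Big)\theta(\pi-\theta)\ge\frac{\bar\theta}{6N}.$$

Finally, condition on $\mathcal F_j$ and take $f(w)=X_w(a,b)-X_w(\hat a_j,\hat b_j)$. Then $f(w)^2\le X_w(a,\hat a_j)+X_w(b,\hat b_j)$, so $\mathbb Ef^2\le(R_j(a)+R_j(b))/\pi$. Lemma 2 gives the bound on $\sigma_j^2$. $\square$

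For independent projections, the cell radius is known to be $O(d/(Nt))$ [2, 15]. The next lemma covers every depth. Its proof adapts the net argument for Dvoretzky's theorem and uses two standard facts.

* A coordinate of a uniform point of $\mathcal S^{d-1}$ has density
$$c_d(1-u^2)^{(d-3)/2},\qquad \sqrt{\tfrac{d-2}{2\pi}}\le c_d\le\sqrt{\tfrac{d-1}{2\pi}}.\tag{3}$$
* Let $y_j$ be independent uniform points on unit spheres of $n$-dimensional spaces, and let $F_j$ be $\Lambda_j$-Lipschitz. Then $F=\sum_jF_j(y_j)$ satisfies [20, Theorem 5.1.4 and Proposition 2.6.1]
$$\Pr[|F-\mathbb EF|>u]\le2\exp\Big(-\frac{cnu^2}{\sum_j\Lambda_j^2}\Big).\tag{4}$$

**Lemma 4.** *For all $t\ge0$ and $r>0$,*
$$\Pr[R_t(a)>r]\le Ce^{-cNtr/d},\qquad \mathbb ER_t(a)\le\frac{Cd}{N(t+1)}.$$

*Proof.* Since $R_t(a)\le\pi$, we may assume $t\ge1$ and $r<\pi$. Put $m=Nt$ and $\rho=r/8$.

*Step 1: many hyperplanes pass near $a$.* Let $I$ be the set of vectors $w$ in the first $t$ batches with $|w\cdot a|\le\rho/\sqrt d$. By (3), each vector belongs to $I$ with probability at least $2\rho/\sqrt{6\pi e}\ge\rho/4$. The batches contribute independent counts in $[0,N]$, so the Chernoff bound gives
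$$\Pr[|I|<m\rho/8]\le e^{-m\rho/(32N)}\le e^{-m\rho/(32d)}.$$

*Step 2: these hyperplanes block every direction.* Regard each batch as the first $N$ rows of a uniformly random orthogonal matrix $W_j$, and condition on all the vectors $W_ja$. This fixes $I$ and the signs $\epsilon_w$. Suppose $I\ne\emptyset$. For $z\in a^\perp$, define
$$F(z)=\sum_{w\in I}(-\epsilon_w\,w\cdot z)_+.$$

For a fixed unit $z$, the vectors $W_jz$ are conditionally independent and uniform on the unit spheres of $(W_ja)^\perp$. Thus $w\cdot z$ is distributed as $\sqrt{1-(w\cdot a)^2}\,\xi$, where $\xi$ is a coordinate of a uniform point of $\mathcal S^{d-2}$. Writing a Gaussian vector as its length times its direction shows that $\mathbb E\xi_+\ge1/\sqrt{2\pi(d-1)}$. Hence the conditional mean $\mu$ of $F(z)$ does not depend on $z$, and
$$\mu\ge|I|/\sqrt{2\pi d}.$$
A batch with $k$ vectors in $I$ contributes a $\sqrt k$-Lipschitz function of $W_jz$. By (4), the probability that $|F(z)-\mu|>\mu/4$ is at most $2e^{-c|I|}$.

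Take a $1/4$-net of the unit sphere of $a^\perp$ with at most $9^d$ points. Except with probability $2\cdot9^de^{-c|I|}$, we have $3\mu/4\le F\le5\mu/4$ on the net. The function $F$ is subadditive and positively homogeneous. On the unit sphere of $a^\perp$ it therefore satisfies $\max F\le5\mu/4+\frac14\max F$, so
$$\max F\le\frac{5\mu}3,\qquad \min F\ge\frac{3\mu}4-\frac14\max F\ge\frac\mu3.$$

*Step 3: the cell is small.* On this event, let $x=a\cos\phi+z\sin\phi\in\Gamma_t(a)$, with $z\perp a$ a unit vector and $\phi\in[0,\pi]$. For every $w\in I$,
$$(-\epsilon_w\,w\cdot z)\sin\phi\le|w\cdot a|\cos\phi.$$
Since $F(z)>0$ and, almost surely, $w\cdot a\ne0$, this forces $\phi<\pi/2$. Summing positive parts gives $F(z)\tan\phi\le|I|\rho/\sqrt d$. Hence $\phi\le3\sqrt{2\pi}\,\rho<r$. Altogether,
$$\Pr[R_t(a)>r]\le e^{-m\rho/(32d)}+2\cdot9^de^{-cm\rho}.$$
This gives the tail bound when $m\rho/d$ exceeds a large absolute constant. Otherwise the tail bound holds after enlarging $C$. Integrating over $r$ gives the bound on the mean. $\square$

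**Theorem 2.** *Let $d\ge3$, $1\le N\le d$ and $K=NL$. For all $a,b\in\mathcal S^{d-1}$ the following hold.*

*(i) With the geometric test,*
$$\operatorname{Var}T\le\min\{\operatorname{Var}H,\ Cd/K^2\}.$$
*If $K\ge6d$ and $0<\theta<\pi$, then $\operatorname{Var}T<\operatorname{Var}H$.*

*(ii) With the counting test,*
$$\operatorname{Var}T\le\min\{(1+C/B)\operatorname{Var}H,\ CBd/K^2\}.$$

*Proof.* Almost surely the cells have nonempty interior, so $D_t>0$. Also $|\hat\theta_t-\theta|\le D_t$. If $\bar\theta=0$, then almost surely neither test is passed and $T=H=\theta$. Assume from now on that $\bar\theta>0$.

Let $\ell=\lceil L/2\rceil$, and let $E$ denote the second term of (2). By (1) and Lemmas 3 and 4, with either test,
$$E\le\frac{4\pi}K\,\mathbb E\big[\mathbf 1\{\tau<L\}\big(R_\ell(a)+R_\ell(b)\big)\big]\le\frac{Cd}{K^2}.\tag{5}$$

*(i) Comparison with $H$.* Passing the test at time $\tau$ implies $\bar\theta\ge159D_\tau$. The cells are nested, so Lemma 3 gives
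$$\sigma_s^2\le\frac{2\pi D_\tau}N\le\frac{2\pi\bar\theta}{159N}\le\frac v4.$$
Substituting in (2),
$$\operatorname{Var}T\le\operatorname{Var}H-\frac{v\,\mathbb E[L-\tau]}{2L^2}.\tag{6}$$

*(i) The rate.* If both $R_t(a)$ and $R_t(b)$ are at most $\bar\theta/644$, then $D_t\le\bar\theta/161$, and the test is passed at time $t$. By Lemma 4,
$$\mathbb E\tau=\sum_{t=0}^{L-1}\Pr[\tau>t]\le C\sum_{t\ge0}e^{-cNt\bar\theta/d}\le\frac{Cd}{N\bar\theta}.$$
Since $v\le2\pi\bar\theta/N$, the first term of (2) is at most $Cd/K^2$. Together with (5), this proves the rate.

*(i) Strictness.* By (6), it suffices to show that $\Pr[\tau<L]>0$. Let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $a^\perp$, and let $e_0=-(e_1+\dots+e_{d-1})/\sqrt{d-1}$. By compactness, there is $\kappa>0$ such that $\max_{i\ge0}(-e_i\cdot z)\ge\kappa$ for all unit $z\perp a$.

Let $0<\eta<\kappa$. Suppose the projection vectors include $e_0',\dots,e_{d-1}'$ with $\|e_i'-e_i\|<\eta$ and $e_i'\cdot a>0$. Every point $a\cos\phi+z\sin\phi$ of the cell then satisfies $(\kappa-\eta)\sin\phi\le(e_i'\cdot a)\cos\phi$ for some $i$. Hence $\phi<\pi/2$ and $\tan\phi\le\eta/(\kappa-\eta)$. For small $\eta$, the radius is below $\bar\theta/644$.

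Require $e_1',\dots,e_{d-1}'$ to occur in the first $\lceil(d-1)/N\rceil$ batches, and $e_0'$ in the next one. This is an open condition on the batches. It can be met by slightly rotating the frame $e_1,\dots,e_{d-1}$ towards $a$ and separately tilting $e_0$ towards $a$. It therefore has positive probability, and the batches involved contain at most $3d-2$ vectors.

Impose the corresponding condition for $b$ on the following batches. With positive probability, the test is then passed within the first $6d-4<K$ vectors.

*(ii) The rate.* Extend the batches to an infinite independent sequence. By Wald's identity, the expected number of batches needed to collect $Bd$ disagreements is at most $\pi(Bd+N)/(N\theta)$. The same holds for agreements, with $\pi-\theta$ in place of $\theta$. Therefore $\mathbb E\tau\le4\pi Bd/(N\bar\theta)$. Now (2), (5) and Lemma 3 give $\operatorname{Var}T\le CBd/K^2$.

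*(ii) Comparison with $H$.* Let $Z_t$ count the disagreements in batch $t$ if $\theta\le\pi/2$, and the agreements otherwise. Then
$$\mathbb EZ_t=\frac{N\bar\theta}\pi,\qquad \mathbf 1\{\tau<L\}\le\frac1{Bd}\sum_{t=1}^LZ_t.$$
For each $t$, choose $\ell-1$ of the first $\ell$ batches, excluding batch $t$. The cell of $a$ cut out by these batches contains $\Gamma_\ell(a)$ and is independent of $Z_t$. Lemma 4 gives
$$\mathbb E[Z_tR_\ell(a)]\le\frac{N\bar\theta}\pi\cdot\frac{Cd}K,$$
and the same holds for $b$. The first inequality in (5) now yields $E\le C\bar\theta/(BK)$, which is at most $(C/B)\operatorname{Var}H$ by Lemma 3. The first term of (2) is at most $\operatorname{Var}H$. $\square$

**Corollary 1.** *For every $\varepsilon\in(0,1]$, there is an exactly unbiased estimate from SBLSH codes with*
$$\operatorname{Var}T\le\min\Big\{(1+\varepsilon)\operatorname{Var}H,\ \frac{Cd}{\varepsilon K^2}\Big\}.$$
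*It requires two linear programs, each with $d$ variables and at most $K$ constraints, and $O(Kd)$ further operations.*

*Proof.* Use the counting test with $B=C/\varepsilon$ for a sufficiently large $C$. Only $\hat a_s$ and $\hat b_s$ need to be reconstructed. $\square$

### 2.3 Discussion

Theorem 2(i) and Lemma 3 give
$$\operatorname{Var}T\le C\min\Big\{\frac{\bar\theta}K,\ \frac d{K^2}\Big\}.\tag{7}$$
The ratio $\operatorname{Var}H/\operatorname{Var}T$ is thus at least $cK\bar\theta/d$, which grows without bound with the code length. The decoder needs no prior knowledge of $\theta$, and stored codes need not be recomputed. The case $N=1$ gives the same results for SRP-LSH.

## 3 Optimality Results

We compare (7) with three classes of methods: hyperplane codes with any unbiased estimator, arbitrary projection vectors with the Hamming estimator, and arbitrary binary codes.

### 3.1 Hyperplane Codes with Any Unbiased Estimator

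A **hyperplane code** consists of bits $\mathbf 1\{w_i\cdot x\ge\eta_i\}$ for $1\le i\le K$. The unit vectors $w_i$ and thresholds $\eta_i$ may have any joint distribution that does not depend on the data. Let $\omega$ denote all the randomness of the scheme, which the decoder knows.

The next lemma reduces angle estimation to unbiased quantization of one vector. The Cauchy–Schwarz and entropy steps in its proof are standard; see [18] for related bounds on unbiased compression. We write $\operatorname{Ent}$ for Shannon entropy in nats. We use the fact that a uniform $x\in\mathcal S^{n-1}$ satisfies
$$\mathbb Ee^{u\cdot x}\le e^{\|u\|^2/(2n)}\quad\text{for all }u\in\mathbb R^n.\tag{8}$$

**Lemma 5.** *Let $x,y,\omega$ be independent, with $x,y$ uniform on $\mathcal S^{n-1}$. Let $M=M(\omega,x)$ take finitely many values. Suppose $T=T(\omega,M,y)$ satisfies $\mathbb E_\omega T=g(x\cdot y)$ for all $x,y$, where $g$ is continuous on $[-1,1]$ and $g'\le-\gamma<0$ on $(-1,1)$. Put $\bar x=\mathbb E[x\mid\omega,M]$ and $\lambda=\mathbb E\|\bar x\|^2$. Then*
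$$\mathbb E\big(T-g(x\cdot y)\big)^2\ge\frac{\gamma^2}n\cdot\frac{1-\lambda}\lambda,\qquad \lambda\le\frac2n\operatorname{Ent}(M\mid\omega).$$

*Proof.* For the first claim, we may assume that its left side is finite. Let $V=-\mathbb E_y[Ty]$, a function of $(\omega,M)$. By symmetry, $-\mathbb E_y[g(x\cdot y)y]=\beta x$, where
$$\beta=\mathbb E\big[(g(0)-g(y_1))y_1\big]\ge\gamma/n.$$
Bessel's inequality for the orthonormal functions $\sqrt n\,y_i$ gives $\mathbb E_y(T-g)^2\ge n\|V-\beta x\|^2$. Unbiasedness gives
$$\beta=\mathbb E[V\cdot x]=\mathbb E[V\cdot\bar x]\le\sqrt{\lambda\,\mathbb E\|V\|^2}.$$
Hence $\mathbb E\|V-\beta x\|^2=\mathbb E\|V\|^2-\beta^2\ge\beta^2(1-\lambda)/\lambda$, and the first claim follows.

For the second, fix $\omega$ and a value of $M$ with probability $p>0$. Let $\mu$ be the conditional mean of $x$ given this value. Jensen's inequality and (8), with $u=n\mu$, give $e^{n\|\mu\|^2}\le e^{n\|\mu\|^2/2}/p$. Thus $\|\mu\|^2\le(2/n)\ln(1/p)$. Average over $M$ and $\omega$. $\square$

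**Theorem 3.** *Consider any $K$-bit hyperplane code and any estimate $T$ that is unbiased for the angle of every pair. The estimate may use $\omega$, the code of $a$, and the whole vector $b$. For $\theta\in(0,\pi)$, let*
$$\alpha=\min\Big\{\frac{\bar\theta}2,\ \frac{d-1}{24K}\Big\}.$$
*Then some pair with $|\theta_{a,b}-\theta|\le\alpha$ has*
$$\operatorname{Var}T\ge\frac\alpha{96K}\ge c\min\Big\{\frac{\bar\theta}K,\ \frac d{K^2}\Big\}.$$

*Proof.* Let $n=d-1$. Take $x,y$ uniform on $\mathcal S^{n-1}$ and a uniformly random $d\times d$ orthogonal matrix $Q$, independent of each other and of the scheme. Set
$$a=Q(\cos\alpha,\ x\sin\alpha),\qquad b=Q(\cos\theta,\ y\sin\theta).$$
Include $Q$ in $\omega$, and let $M$ be the code of $a$. The angle between $a$ and $b$ is $g(x\cdot y)$, where
$$g(t)=\arccos(\cos\alpha\cos\theta+t\sin\alpha\sin\theta)\in[\theta-\alpha,\theta+\alpha].$$
Since $\sin g(t)\le\sin\theta+\bar\theta/2\le2\sin\theta$, we have
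$$-g'(t)=\frac{\sin\alpha\sin\theta}{\sin g(t)}\ge\frac{\sin\alpha}2.$$

We next bound the entropy of one bit. Fix its normal $w$ and threshold $\eta$, and write $Q^Tw=(u,w')$. Then
$$w\cdot a-\eta=(u\cos\alpha-\eta)+(w'\cdot x)\sin\alpha.$$
By (8), given $Q$, the bit differs from $\mathbf 1\{u\cos\alpha\ge\eta\}$ with probability
$$q\le\exp\Big(-\frac{n(u\cos\alpha-\eta)^2}{2\sin^2\alpha}\Big).$$
Its entropy is at most $q\ln(1/q)+q\le2\sqrt q$. Averaging over $Q$ with (3) bounds this entropy by
$$2\sqrt{\frac n{2\pi}}\int_{\mathbb R}\exp\Big(-\frac{n(u\cos\alpha-\eta)^2}{4\sin^2\alpha}\Big)du=2\sqrt2\tan\alpha.$$

By subadditivity, $\operatorname{Ent}(M\mid\omega)\le3K\tan\alpha$. Since $\alpha\le\pi/4$, Lemma 5 gives $\lambda\le6K\tan\alpha/n\le12K\alpha/n\le1/2$, and then
$$\mathbb E(T-\theta_{a,b})^2\ge\frac{\sin^2\alpha}{8n\lambda}\ge\frac{\sin2\alpha}{96K}\ge\frac\alpha{96K}.$$
The left side is an average of variances over pairs in the stated range of angles. $\square$

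### 3.2 The Hamming Estimator with Any Projection Vectors

The next bound shows that the estimator has to change. Its proof combines the Stolarsky identity of Bilyk and Lacey [4] with a power-series argument of the kind used by Bilyk and Brauchart [3]. We include it for comparison and claim no novelty for the method.

**Proposition 1.** *For any unit vectors $w_1,\dots,w_K$ and independent uniform $a,b$,*
$$\mathbb E_{a,b}\Big(\frac\pi K\sum_iX_{w_i}(a,b)-\theta_{a,b}\Big)^2\ge\frac{c}{K^{1+1/(d-1)}\sqrt{\ln2K}}.$$

*Proof.* Over uniform $a$, the signs of $w\cdot a$ and $w'\cdot a$ have correlation $\frac2\pi\arcsin(w\cdot w')$. Expanding the square, with $w,w'$ independent and uniform, turns the left side into
$$\frac1{K^2}\sum_{i,k}\arcsin^2(w_i\cdot w_k)-\mathbb E\arcsin^2(w\cdot w')=\sum_{j\ge1}\frac{4^j}{2j^2\binom{2j}j}\,\Delta_j.$$
Here $\Delta_j=K^{-2}\sum_{i,k}(w_i\cdot w_k)^{2j}-m_j$ and $m_j=\mathbb E(w\cdot w')^{2j}$. The coefficient of $\Delta_j$ is at least $cj^{-3/2}$. Each $\Delta_j$ is the squared norm of $K^{-1}\sum_iw_i^{\otimes2j}-\mathbb Ew^{\otimes2j}$, so it is nonnegative. Keeping only the diagonal terms also gives $\Delta_j\ge1/K-m_j$.

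With $\nu=(d-1)/2\ge1$,
$$m_j=\prod_{i=1}^j\Big(1+\frac\nu{i-1/2}\Big)^{-1}\le\Big(1+\frac j\nu\Big)^{-\nu}.$$
The inequality follows by summing $\ln(1+\nu/i)\ge\nu\ln\frac{i+\nu}{i+\nu-1}$ over $i$. Hence $m_j\le1/(2K)$ for all $j\ge j_0=\lceil(2K)^{1/\nu}\ln2K\rceil$. The terms with $j\ge j_0$ contribute at least $c/(K\sqrt{j_0})$. $\square$

The bound holds for every fixed choice of vectors, and hence for every random choice. For $d\ge3$ the exponent $1+1/(d-1)$ is at most $3/2$, whereas Theorem 2 gives the exponent $2$.

### 3.3 Arbitrary Binary Codes

A long Super-Bit code is redundant. Once the redundancy is removed, Algorithm 1 has optimal worst-case variance among all binary codes, up to a constant. The encoding below is a sample compression scheme in the sense of [14].

**Corollary 2.** *Among all randomized $J$-bit codes with an unbiased angle estimate, the least possible worst-case variance is within absolute constant factors of*
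$$\frac{4^{-J/(d-1)}}{\min\{J,d\}}.$$
*For $J\ge4d$, this order is attained by Algorithm 1 on a losslessly compressed SBLSH code.*

*Proof.* For $J<4d$, SRP-LSH has variance at most $\pi^2/(4J)$, which suffices. For $J\ge4d$, put $n=d-1$ and $N=d$. Let $K$ be the largest multiple of $d$ not exceeding $\frac n{2e}2^{(J-1)/n}$, a number that is at least $d$.

Almost surely, every $d$ projection vectors are linearly independent, since different batches contribute independent uniformly distributed subspaces. The cone over $\Gamma_L(a)$ therefore has an extreme ray lying on exactly $n$ hyperplanes. Store their indices, their $n$ bits, and one bit for the direction of the ray. The ray determines all the other bits of $a$. There are at most
$$2^{n+1}\binom Kn\le2(2eK/n)^n\le2^J$$
descriptions. Theorem 2 gives variance at most $Cd/K^2\le C\,4^{-J/n}/d$.

For the lower bound, apply Lemma 5 on $\mathcal S^{d-1}$ with $a=x$, $b=y$, $g=\arccos$ and $\gamma=1$. The average variance is at least $(1-\lambda)/(d\lambda)$, and $d\lambda\le2\min\{J,d\}$.

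A Euclidean ball of radius $r<1$ meets the sphere in a cap of angular radius at most $\arcsin r$, and such a cap has measure at most $r^{d-1}/2$. Take $r=2^{-J/(d-1)}$. For each $\omega$, the balls of radius $r$ around the at most $2^J$ values of $\bar x$ cover at most half of the sphere. Thus $1-\lambda=\mathbb E\|x-\bar x\|^2\ge r^2/2$, which proves the bound. $\square$

## 4 Relations to Other Hashing Methods

The closest results are the variance comparisons of [10] and [6]. Lin et al. [13] study concentration for orthogonal samples and propose nearly orthogonal families for $K>d$. Bilyk and Lacey [4] use stratified projection vectors to obtain mean squared error of order $K^{-1-1/(d-1)}$ in fixed dimension. When applied to the angle, all these methods use the Hamming estimator, so Proposition 1 limits them.

Other methods improve the estimate by giving the decoder more data. Kang and Wong [11] store additional information about each vector, and Li [12] leaves the projections of one vector unquantized. Algorithm 1 stores nothing about a data vector beyond its code. By Theorem 3, even full knowledge of one vector cannot improve its order of variance. Fast one-bit transforms, such as that of Smola [19], address the separate question of encoding time.

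Consistent reconstruction is known to outperform linear reconstruction from quantized measurements [8]. For independent hyperplanes, the size of a cell is bounded in the learning-theory results of Long [15] and of Balcan and Long [2]. Estimating the difference from an approximation with known mean is the classical control variate method. What we add is a stopping rule under which these ideas give exact unbiasedness, no loss at any angle, and the optimal rate together. We also give the analysis for orthogonal batches and the matching lower bound.

For inner products and unrestricted codes, Alon and Klartag [1] and Ordentlich and Polyanskiy [16] obtain optimal errors that decay exponentially in the number of bits per coordinate. Taking the arccosine of an unbiased inner-product estimate generally introduces bias. Corollary 2 obtains this kind of decay for an exactly unbiased angle estimate, using Super-Bit codes. Uniform approximation over many pairs is a different requirement, studied for example in [17].

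## 5 Discussion

The improvement concerns long codes. When $K\bar\theta=O(d)$, Lemma 3 and Theorem 3 show that the Hamming estimate already has optimal order among hyperplane codes. Our constants are large and have not been optimized, and we report no experiments.

The two tests differ in cost. The geometric test gives exact domination of $H$, but it needs cell diameters, for which we know no algorithm polynomial in $d$. The counting test gives a polynomial-time estimator and may lose a factor $1+\varepsilon$ at angles close to $0$ or $\pi$. Both are slower than computing a Hamming distance.

## 6 Conclusion and Future Work

Super-Bit codes support an exactly unbiased angle estimate with variance $O(\min\{\bar\theta/K,d/K^2\})$. This estimate is never worse than the Hamming estimate, and is strictly better at every angle in $(0,\pi)$ when $K\ge6d$. Its order is optimal among all hyperplane codes and unbiased estimators. It remains open to find the best constant in front of $d/K^2$, and to achieve exact domination at the optimal rate in polynomial time.
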